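\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gt}{\theta_{\mathrm{gt}}}
\newcommand{\dop}{\Delta_{\mathrm{op}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Estimated and Optimal Loss Weights:\\ A Short Proof that One-shot FGLS is Efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When regression data come from several domains, each domain should be weighted by the inverse of its noise variance. These variances are rarely known. Salmani, Worah, Razaviyayn and Mirrokni proposed One-shot FGLS, which estimates them during training. Their main theorem states that its mean squared error, divided by that of the optimally weighted estimator, tends to one. We give a shorter proof. We bound the \textit{distance} between the two estimators by a deterministic inequality that holds for all weights at once. Two uses of this inequality prove the theorem, with no variance comparison and no recursion over the weight updates. The proof also shows that the mean squared distance is negligible compared with the optimal error.
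\end{abstract}

\section{Introduction}

Training sets are often assembled from sources of unequal reliability. In linear regression, generalized least squares (GLS) accounts for this by weighting each observation by its inverse noise variance \citep{aitken}. Feasible GLS (FGLS) uses estimated variances. The One-shot FGLS algorithm of \citet{salmani} obtains the estimates from held-out losses during a single run of stochastic gradient descent (SGD). Their main convergence result (Theorem~3.3, stated formally as Theorem~A.4) says that estimating the weights in this way costs nothing asymptotically.

Their proof compares covariance matrices to bound the error for given weights, controls the weights by concentration, and then derives and solves a contracting recursion for the errors of successive estimators. We replace this with two consequences of one inequality:
\begin{enumerate}
\item \textbf{Roughly correct weights give a consistent estimator.} We apply this to the weights in force before the last update.
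\item \textbf{Nearly correct weights give nearly the GLS estimator.} We apply this to the weights produced by the last update.
\end{enumerate}

The resulting proof has three advantages:
\begin{itemize}
\item It needs no covariance formula for a reweighted estimator, no contraction condition and no induction. The key inequality follows in one line from the normal equations.
\item It needs no independence between the weights and the data. The weights depend on the training labels, and the iterates depend on held-out points that may be drawn again. Lemmas~A.1 and~A.2 of \citet{salmani} concern fixed weights and a fixed parameter, so applying them requires a further argument. Our bounds hold for all weights and all admissible parameters simultaneously.
\item It proves more. The two estimators agree to first order in mean square, which gives the upper and lower bounds on the error ratio together.
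\end{itemize}

\paragraph{Related Work.}
The algorithm and the theorem are due to \citet{salmani}, and we know of no other proof. We keep their measure $\kappa$ of the error in the weights and their separation of optimization error from statistical error. We use none of their lemmas.

Comparing a feasible estimator directly with GLS is the standard route to asymptotic equivalence in probability \citep[see][]{mandy}. \citet{long} proves asymptotic normality with weights estimated from finitely many groups. Statements of this kind do not by themselves control mean squared errors. Exact moments and covariance bounds are known for certain two-stage estimators under Gaussian noise \citep{taylor,kurata}.

The closest precedents for our key inequality are the deterministic bounds of \citet{haberman} and \citet{baksalary} on the difference between the least squares and Gauss--Markov estimators. Lemma~\ref{lem:main} is an elementary bound of that type, combined with the classical fact that a pooled fit depends on the labels only through the separate fits of the groups. For random inputs we also split the sample into blocks, a familiar way to bound inverse moments of a Gram matrix \citep[see, e.g.,][]{ing}. Our contribution is to show that these tools suffice for One-shot FGLS.

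\section{Problem Setup}

This section fixes the model and the estimators.

\paragraph{Multi-domain Linear Model}
There are $K$ domains with samples $\mathcal S_1,\ldots,\mathcal S_K$ of total size $n$. Observations are independent, and those of domain $i$ satisfy
\[
y=\x^\top\gt+\varepsilon,\qquad \x\in\mathbb R^d,\qquad
\E[\varepsilon\mid\x]=0,\qquad \E[\varepsilon^2\mid\x]=\sigma_i^2>0 .
\]
The quantities $K$, $d$ and $\sigma_i$ do not change with $n$. The inputs may be deterministic, or the observations may be i.i.d.\ from a fixed distribution in each domain. In the second case expectations also average over the inputs.

A fraction $\rho=1-1/\sqrt n$ of each $\mathcal S_i$ is used for training, and the rest is held out. The split does not look at the data, and we regard it as fixed.

\paragraph{Domain-weighted Least Squares}
For $w\in(0,\infty)^K$, let
\[
\hat\theta(w)=\arg\min_{\theta\in\mathbb R^d}\ \sum_{i=1}^K w_i\sum_{(\x,y)\in\mathcal S_i^{\mathrm{train}}}(\x^\top\theta-y)^2 .
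\]
As in the proof of \citet{salmani}, $w_i$ is the weight of each observation of domain $i$ (in their notation, $\pi_i\propto|\mathcal S_i|$), and the training inputs span $\mathbb R^d$ almost surely.

\paragraph{The Optimal Weights}
The GLS estimator and its mean squared error are
\[
\theta^\star=\hat\theta(\sigma_1^{-2},\ldots,\sigma_K^{-2}),\qquad
\Delta^\star=\E\|\theta^\star-\gt\|^2 .
\]
Rescaling $w$ does not change $\hat\theta(w)$. We therefore measure how far $w$ is from optimal by
\[
\kappa(w)=\frac{\max_i w_i\sigma_i^2}{\min_i w_i\sigma_i^2}\ \ge 1 .
\]

\section{Weights from Held-out Data}

We first recall the algorithm and its guarantee, and then explain the idea of the proof.

\subsection{One-shot FGLS}

Algorithm~\ref{alg} describes the method in the setting of the theorem, where each update fully replaces the old weights ($\gamma=1$ in the original notation). It runs for $T=T'T_0$ steps, with the number of updates $T'\ge1$ fixed. Held-out batches are selected without looking at the data, and batches from different updates may overlap. If a held-out loss is zero, any positive weight may be assigned.

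\begin{algorithm}[ht]
\caption{One-shot FGLS \citep{salmani}}
\label{alg}
\begin{algorithmic}[1]
\STATE $\theta_0\gets0$, \quad $w^{(0)}\gets(1,\ldots,1)$
\FOR{$m=1$ \TO $T'$}
\STATE Take $T_0$ SGD steps with batch size $B$ and weights $w^{(m-1)}$, reaching $\theta_{mT_0}$
\STATE For each $i$, select a set $\mathcal B_{m,i}$ of $(1-\rho)|\mathcal S_i|/T'$ held-out points of domain $i$
\STATE For each $i$, let $1/w_i^{(m)}$ be the average of $(\x^\top\theta_{mT_0}-y)^2$ over $\mathcal B_{m,i}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $\hat\theta_m=\hat\theta(w^{(m)})$. As in the original formal statement, the estimator under study is $\hat\theta_{T'}$.

\begin{theorem}[Informal]
\label{thm:informal}
As the sample grows and the optimization error vanishes, $\E\|\hat\theta_{T'}-\theta^\star\|^2=o(\Delta^\star)$. Hence $\E\|\hat\theta_{T'}-\gt\|^2/\Delta^\star\to1$.
\end{theorem}

The formal version is Theorem~\ref{thm:formal}.

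\subsection{Understanding the Proof}

The weights are constant on each domain. Every weighted estimator therefore sees the noise only through its projection on one subspace of dimension at most $Kd$. This yields a single random variable $Z$, of size about $\sqrt{\Delta^\star}$, such that
\[
\|\hat\theta(w)-\theta^\star\|\le(\kappa(w)-1)\,Z\qquad\text{for every }w .
\]
For typical held-out batches, $\kappa$ is bounded at every update, wherever the iterate is. So $\hat\theta_{T'-1}$ is close to $\gt$, and so is the iterate $\theta_T$ that tracks it. The last held-out losses are then close to the true variances, which makes $\kappa(w^{(T')})$ close to one. A second use of the inequality finishes the proof.

\section{Future Work}

Our constants depend on $K$ and $d$, which are fixed in the theorem. It would be useful to know how fast they may grow with $n$. Like the original theorem, ours takes the accuracy of SGD as a hypothesis. A guarantee for the last SGD iterate under an explicit step budget would need a separate analysis.

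\section{Conclusion}

The efficiency of One-shot FGLS follows from a deterministic stability property of weighted least squares. Because this property is uniform in the weights, the history of the updates does not need to be tracked.

\appendix
\section{Proofs}

\subsection{Assumptions and Notation}

Let $\mathcal V$ be the collection of held-out batches, and let $b$ be the smallest of their sizes. For constants $R_x,R_\varepsilon,D$ and a deterministic tolerance $\dop$, we assume the following.
\begin{itemize}
\item[(A1)] $\|\x\|\le R_x$, $|\varepsilon|\le R_\varepsilon$, and $\|\theta_{mT_0}-\gt\|\le D$ for $1\le m\le T'$.
\item[(A2)] $\|\theta_T-\hat\theta_{T'-1}\|\le\dop$.
\item[(A3)] $\Delta^\star\to0$ and $b/\log n\to\infty$ as $n\to\infty$.
\item[(A4)] $\E\bigl[\|\hat\theta_{T'}-\gt\|^2\mid\mathcal V\bigr]\le D^2$ for large $n$.
\end{itemize}

These ask for no more than \citet{salmani} do. (A1) is their assumption of bounded data and of a hypothesis class $\mathcal H$ within distance $D$ of $\gt$. (A2) is their assumption on SGD, for the last round only. (A3) lists the two limits used in their proof: $\Delta^\star\to0$ and $C_2\to0$, where their $C_2$ has order $\sqrt{\log n/b}$. With fixed domain proportions, $b$ has order $\sqrt n$. Finally, either of two of their assumptions gives (A4). An estimator in $\mathcal H$ has error at most $D$. Alternatively, their constant $C_3$, which they use to bound the error ratio on atypical held-out batches, bounds the left side of (A4) by $C_3\Delta^\star\to0$.

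Below, $C$ denotes a positive constant that may change between occurrences and depends only on $K,d,T',R_x,R_\varepsilon,D$ and the $\sigma_i$.

Divide each training observation of domain $i$ by $\sigma_i$. Let $\X$ be the resulting design matrix, with row blocks $\X_1,\ldots,\X_K$, and let $\xi$ be the resulting noise vector. Given $\X$, the entries of $\xi$ are independent and bounded by $C$, with mean zero and variance one. Put
\[
\A=\X^\top\X,\qquad \tau=\tr(\A^{-1}).
\]
Given $\X$, the error $\theta^\star-\gt=\A^{-1}\X^\top\xi$ has mean zero and covariance $\A^{-1}$. Since $\|\A\|\le Cn$,
\begin{equation}
\label{eq:oracle}
\Delta^\star=\E\tau\ge\frac1{Cn}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:informal}}

We begin with the inequality on which the proof rests.

\begin{lemma}
\label{lem:main}
There is a random variable $Z\ge0$ with $\E Z^2\le C\Delta^\star$ and $\E Z^4\le C\,\E\tau^2$ such that, simultaneously for all $w\in(0,\infty)^K$,
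\[
\|\hat\theta(w)-\theta^\star\|\le(\kappa(w)-1)\,Z,
\qquad
\|\hat\theta(w)-\gt\|\le\kappa(w)\,Z .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\{(\X_1v_1,\ldots,\X_Kv_K):v_i\in\mathbb R^d\}$, and set
\[
Z=\sqrt\tau\,\|\Pi\xi\| .
\]
Given $\X$, the quantity $\|\Pi\xi\|^2$ is a sum of at most $Kd$ terms $(a^\top\xi)^2$ with $\|a\|=1$. Each term has conditional mean $1$ and conditional second moment at most $3+\max_j\E[\xi_j^4\mid\X]\le C$. This gives both moment bounds.

Scale $w$ so that $\min_iw_i\sigma_i^2=1$. Let $\Lambda$ be the diagonal matrix with entry $w_i\sigma_i^2\in[1,\kappa(w)]$ on the rows of domain $i$. The normal equations are
\[
\X^\top\Lambda\bigl(\xi-\X(\hat\theta(w)-\gt)\bigr)=0 .
\]
The columns of $\Lambda\X$ lie in the range of $\Pi$, so we may replace $\xi$ by $\Pi\xi$ here. Write
\[
f=\X(\theta^\star-\gt),\qquad r=\Pi\xi-f,\qquad h=\X(\hat\theta(w)-\theta^\star).
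\]
The normal equations for $\theta^\star$ and $\hat\theta(w)$ become $\X^\top r=0$ and $\X^\top\Lambda(r-h)=0$. Thus $r$ is orthogonal to $f$ and $h$, so $\|f\|,\|r\|\le\|\Pi\xi\|$ and
\[
\|h\|^2\le h^\top\Lambda h=h^\top\Lambda r=h^\top(\Lambda-I)r\le(\kappa(w)-1)\,\|h\|\,\|\Pi\xi\| .
\]
Every $v\in\mathbb R^d$ satisfies $\|v\|\le\sqrt\tau\,\|\X v\|$. Hence $\|\hat\theta(w)-\theta^\star\|\le(\kappa(w)-1)Z$ and $\|\theta^\star-\gt\|\le Z$. Adding these gives the second inequality.
\end{proof}

The next lemma shows that the fourth moment of $Z$ is negligible. It takes an argument only when the inputs are random.

\begin{lemma}
\label{lem:tau}
Under (A1) and (A3), $\E\tau^2=o(\Delta^\star)$.
\end{lemma}

\begin{proof}
For deterministic inputs, $\tau=\Delta^\star\to0$.

For i.i.d.\ inputs, $\E\tau$ is finite at some sample size, and adding observations can only decrease $\tau$. So there is a fixed $q$ such that a block of $q$ points from each domain has $\mu:=\E\tau<\infty$. The training set contains $N=\lfloor\rho\min_i|\mathcal S_i|/q\rfloor$ disjoint such blocks, with i.i.d.\ values $\tau_1,\ldots,\tau_N$. Superadditivity of the least eigenvalue and the AM--GM inequality give
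\[
\frac d\tau\ge\lambda_{\min}(\A)\ge\sum_{j=1}^N\frac1{\tau_j}\ge N\prod_{j=1}^N\tau_j^{-1/N}.
\]
For $N\ge2$, independence and Jensen's inequality then yield
\begin{equation}
\label{eq:tau}
\E\tau^2\le(d/N)^2\bigl(\E\tau_1^{2/N}\bigr)^N\le(d\mu/N)^2 .
\end{equation}
Since $\min_i|\mathcal S_i|\ge b\sqrt n$ and $b\to\infty$, this is $o(1/n)$. Now use \eqref{eq:oracle}.
\end{proof}

We can now state and prove the theorem.

\begin{theorem}[Formal]
\label{thm:formal}
Under (A1)--(A4),
\begin{equation}
\label{eq:main}
\frac{\E\|\hat\theta_{T'}-\theta^\star\|^2}{\Delta^\star}\le C\dop^4+o(1)
\qquad\text{as }n\to\infty,
\end{equation}
where the $o(1)$ term does not depend on $T_0$, $B$ or $\dop$. In particular, if $\dop\to0$ as $T_0,B\to\infty$, then
\[
\frac{\E\|\hat\theta_{T'}-\gt\|^2}{\E\|\theta^\star-\gt\|^2}\longrightarrow1
\qquad\text{as }n,T_0,B\to\infty,
\]
with no restriction on their relative rates.
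\end{theorem}

\begin{proof}
Let $\eta=(\log n/b)^{1/4}\to0$, and take $n$ large enough that $\eta\le1/2$. Write $\langle\cdot\rangle_{m,i}$ for the average over $\mathcal B_{m,i}$. Let $G$ be the event that
\[
\bigl|\langle\varepsilon^2\rangle_{m,i}-\sigma_i^2\bigr|+2D\,\bigl\|\langle\varepsilon\x\rangle_{m,i}\bigr\|\le\eta\sigma_i^2
\qquad\text{for all }m,i .
\]

\emph{Outside $G$.}
By the inequality of \citet{hoeffding}, an average of $k$ independent centered variables in $[-R,R]$ exceeds $t$ in absolute value with probability at most $2e^{-kt^2/(2R^2)}$. The event $G$ involves $KT'(d+1)$ such averages, each with $k\ge b$. So $\Pr(G^c)\le Ce^{-\eta^2b/C}$, which is $o(1/n)$ by (A3). Moreover, $G$ is determined by $\mathcal V$, which is independent of $\theta^\star$. By (A4) and \eqref{eq:oracle},
\begin{equation}
\label{eq:bad}
\E\bigl[\|\hat\theta_{T'}-\theta^\star\|^2\mathbf 1_{G^c}\bigr]\le2(D^2+\Delta^\star)\Pr(G^c)=o(\Delta^\star).
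\end{equation}

\emph{On $G$.}
Let $u_m=\theta_{mT_0}-\gt$, so that $\|u_m\|\le D$. For $m\ge1$, expanding the square gives
\[
1/w_i^{(m)}=\langle\varepsilon^2\rangle_{m,i}-2u_m^\top\langle\varepsilon\x\rangle_{m,i}+\langle(\x^\top u_m)^2\rangle_{m,i}.
\]
This lies between $(1-\eta)\sigma_i^2$ and $(1+\eta)\sigma_i^2+R_x^2\|u_m\|^2$. Therefore
\begin{equation}
\label{eq:kappa}
\kappa(w^{(m)})-1\le C\bigl(\eta+\|u_m\|^2\bigr).
\end{equation}
In particular $\kappa(w^{(m)})\le C$, and this also holds for the uniform weights $w^{(0)}$. Applying Lemma~\ref{lem:main} to $w^{(T'-1)}$ and using (A2), we get $\|u_{T'}\|\le\dop+\min(CZ,D)$. Hence
\begin{equation}
\label{eq:first}
\|u_{T'}\|^2\le2\dop^2+CZ .
\end{equation}
Applying Lemma~\ref{lem:main} to $w^{(T')}$ and using \eqref{eq:kappa} and \eqref{eq:first}, we get
\begin{equation}
\label{eq:second}
\|\hat\theta_{T'}-\theta^\star\|\le C\bigl(\eta+\dop^2+Z\bigr)Z .
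\end{equation}
Squaring and taking expectations gives
\[
\E\bigl[\|\hat\theta_{T'}-\theta^\star\|^2\mathbf 1_G\bigr]\le C(\eta^2+\dop^4)\Delta^\star+C\,\E\tau^2 .
\]
Together with Lemma~\ref{lem:tau} and \eqref{eq:bad}, this proves \eqref{eq:main}. The limit of the ratio follows from the triangle inequality in $L^2$:
\[
\left|\sqrt{\frac{\E\|\hat\theta_{T'}-\gt\|^2}{\Delta^\star}}-1\right|
\le\sqrt{\frac{\E\|\hat\theta_{T'}-\theta^\star\|^2}{\Delta^\star}} .\qedhere
\]
\end{proof}

\section{Two Variants}

Neither of the following remarks is needed for Theorem~\ref{thm:formal}.

\paragraph{Using the Full Sample}
The formal theorem, here and in \citet{salmani}, compares with GLS on the training set. They also note, by appeal to asymptotic normality, that GLS on all $n$ points has asymptotically the same error. This can be checked directly whenever $\E\tau^2=O(n^{-2})$. That condition holds for deterministic inputs with $\Delta^\star=O(1/n)$. By \eqref{eq:tau}, it also holds for i.i.d.\ inputs with domain proportions bounded below.

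Adding the $\sqrt n$ held-out points turns $\A$ into a matrix $\A'$ with
\[
\A\preceq\A'\preceq\A+C\sqrt n\,I\preceq(1+C\sqrt n\,\tau)\A .
\]
So $0\le\tau-\tr\bigl((\A')^{-1}\bigr)\le C\sqrt n\,\tau^2$. The two GLS errors therefore differ by $O(n^{-3/2})=o(\Delta^\star)$.

\paragraph{Enforcing the Hypothesis Class}
Suppose that $\mathcal H$ contains a ball of radius $r_0>0$ about $\gt$. Let $\tilde\theta_m\in\mathcal H$ be any estimator that equals $\hat\theta_m$ whenever $\hat\theta_m\in\mathcal H$, such as a minimizer of the weighted loss over $\mathcal H$. With $e_m=\|\hat\theta_m-\gt\|$,
\[
\|\tilde\theta_m-\hat\theta_m\|\le(D+e_m)\mathbf 1\{e_m>r_0\}\le C\min(e_m,e_m^2),
\]
where $C$ now also depends on $r_0$. On $G$ we have $e_m\le CZ$. Thus, if (A2) is assumed for $\tilde\theta_{T'-1}$, then \eqref{eq:first} still holds, and \eqref{eq:second} holds for $\tilde\theta_{T'}$. Since (A4) is automatic, Theorem~\ref{thm:formal} holds for $\tilde\theta_{T'}$ as well.

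\end{document}
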